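# A Second-moment Proof of the Risk Bound for the Single Index Latent Factor Model

Claude

*Autonomous unpublished manuscript*

## Summary

This paper gives a short proof of the risk bound of Yang, Zhu and Ibrahim (2018) for the single index latent factor model (SILFM), in which kernel ridge regression is applied to features estimated from the same sample. The main step divides the sample into a fixed number of blocks and multiplies one contraction from each block. The regression stage then needs no probability beyond the variance of a sample mean and Markov's inequality. We recover the published rate and improve its first term to one that depends on neither the number of factors nor the order of smoothness of the kernel. The screening and loading bounds are also proved. The original regularity conditions appear in a supplement that was not available to us, so we state our own in full.

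**Keywords:** Estimated features; kernel ridge regression; latent factor model; risk bound; sure screening

## 1. Introduction

Suppose that an outcome $y$ is to be predicted from a $p_x\times 1$ vector $\mathbf x$, using $n$ independent copies of $(\mathbf x,y)$ with $p_x\gg n$. Yang, Zhu and Ibrahim (2018), hereafter YZI, work with the model

$$y=f(\mathbf z)+\varepsilon, \tag{1}$$

where $\mathbf z$ consists of $d$ latent features. They screen the coordinates of $\mathbf x$, estimate a loading matrix $\hat\theta$ by clusterwise principal components, and fit $\hat f$ to the scores $\hat\theta^T\mathbf x_i$ in a reproducing kernel Hilbert space (RKHS) $H$. Their main result, Theorem 5.2, is

$$\lambda\|\hat f\|_H^2+R_{\hat\theta}(\hat f)-R_{\hat\theta}(f^*_{\hat\theta})\le O_p\Big(n^{-\frac{2m\beta}{(2m+d)(2\beta+1)}}\Big)+O_p\Big(\sqrt{\log|\mathcal M_r|}\;n^{-\kappa}\Big). \tag{2}$$

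Here $R$ is the squared-error risk, $m$ is the order of smoothness of the kernel, $\beta$ is an approximation exponent, and $\mathcal M_r$ indexes the retained features.

The first exponent in (2) is the one obtained by covering a ball of smooth functions and taking a union bound (Steinwart and Christmann, 2008, Section 6.4). Other routes to such bounds use symmetrization and the contraction principle (Bartlett and Mendelson, 2002), or concentration of covariance operators (Caponnetto and De Vito, 2007; Hsu et al., 2014). The most elementary analyses we know are the leave-one-out arguments of Zhang (2003) and Mourtada and Rosasco (2022). They concern independent inputs, whereas every SILFM score depends on the whole sample. The closest work on estimated inputs is Bing et al. (2025). It obtains sharper, spectrum-dependent rates through local Rademacher complexities, and it requires the feature map to be independent of the regression sample.

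Relative to this literature, the present argument has three advantages.

- It needs no entropy estimate, symmetrization, contraction principle or matrix concentration inequality. The one uniform estimate over $H$, Lemma S.1, follows from a variance calculation and a telescoping sum.
- It permits arbitrary dependence of $\hat\theta$ on the sample, and it asks only for a second moment of $y$.
- With a suitable $\lambda$, it replaces the first term of (2) by the smaller $O_p(n^{-\beta/(1+\beta)})$.

Section 2 describes the estimator. Section 3 states the conditions and theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material below.

## 2. The SILFM Estimator

### 2.1 Model Setup

Let $P_n$ denote the sample average, and let $P$ denote expectation over a new pair $(\mathbf x,y)$ with the sample held fixed. The distribution and the dimensions may vary with $n$, but constants $c,C$ may not. For a $p_x\times d$ matrix $\vartheta$, put

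$$R_\vartheta(f)=P\{y-f(\vartheta^T\mathbf x)\}^2,\qquad J_\vartheta(f)=\lambda\|f\|_H^2+P_n\{y-f(\vartheta^T\mathbf x)\}^2,$$

where $H$ is the RKHS of a continuous kernel $K$ on a subset of $\mathbb R^d$ containing all possible scores. The regression function of $y$ on $\vartheta^T\mathbf x$, which minimizes $R_\vartheta$, is denoted by $f^*_\vartheta$.

The population loading matrix $\theta$ is nonrandom. We write $\mathbf z=\theta^T\mathbf x$, $f^*=f^*_\theta$ and $\varepsilon=y-f^*(\mathbf z)$. Functions shown without an argument are evaluated at $\mathbf z$. The penalized excess risk at $\theta$ is

$$\mathcal E(f)=\lambda\|f\|_H^2+R_\theta(f)-R_\theta(f^*)=\lambda\|f\|_H^2+P(f-f^*)^2.$$

### 2.2 Estimation Procedure

The procedure of YZI has three stages.

- **Stage (I).** Given kernels $K_j$ and $K_Y$, set $u_j=K_j(x_j,\cdot)$ and $v=K_Y(y,\cdot)$. Let $\Gamma_j=P(u_j\otimes v)-Pu_j\otimes Pv$, and define $\hat\Gamma_j$ in the same way with $P_n$. The Hilbert–Schmidt norm $\|\hat\Gamma_j\|_{\rm HS}$ is the independence criterion of Gretton et al. (2005). Retain $\widehat{\mathcal M}=\{j:\|\hat\Gamma_j\|_{\rm HS}\ge r_n\}$.
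- **Stage (II).** Form clusters $B_1,B_2,\dots\subset\widehat{\mathcal M}$, pooling those found at the different correlation thresholds. Column $\hat\theta_l$ of $\hat\theta$ is a leading unit eigenvector of the covariance estimate $\hat\Sigma$ restricted to $B_l$, padded with zeros. Signs follow the usual convention $\hat\theta_l^T\theta_l\ge0$.
- **Stage (III).** Take $\hat f$ to be a measurable minimizer of $J_{\hat\theta}$ over a class $\mathcal F\subset H$. Ordinary kernel ridge regression is the case $\mathcal F=H$.

We allow $\hat\Sigma$ to be either the sample covariance matrix $S$ or its thresholded version, with entries $S_{jj'}\mathbb I(|S_{jj'}|\ge t)$.

## 3. Asymptotic Analysis

We begin with screening. Let $\mathcal M$ be the set of active features.

**Condition 1.** The kernels $K_j$ and $K_Y$ are continuous and bounded by one, and $p_x\ge2$.

**Condition 2.** For some $c_0>0$ and $0<\kappa_0<1/2$, we have $\min_{j\in\mathcal M}\|\Gamma_j\|_{\rm HS}\ge c_0n^{-\kappa_0}$ and $\log p_x=o(n^{1-2\kappa_0})$.

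**Theorem 3.1.** *Under Condition 1, for all $c_1>0$,*

$$\mathbb P\Big(\max_j\|\hat\Gamma_j-\Gamma_j\|_{\rm HS}\ge c_1n^{-\kappa_0}\Big)\le p_x\exp(-c_1^2n^{1-2\kappa_0}/72). \tag{3}$$

*If Condition 2 holds as well and $r_n=c_0n^{-\kappa_0}/2$, then with probability tending to one*

$$\mathcal M\subset\widehat{\mathcal M}\subset\{j:\|\Gamma_j\|_{\rm HS}\ge r_n/2\}. \tag{4}$$

The norm in (3) bounds the error of the screening statistic. It also bounds the error in $\operatorname{cov}\{f(x_j),g(y)\}$, uniformly over the two RKHS unit balls. Thus Theorem 3.1 gives the conclusions of Theorem 5.1 of YZI.

We turn to the risk. Let $\mathcal M_r$ be a nonrandom set that contains $\widehat{\mathcal M}$ with probability tending to one, such as the last set in (4). Put $p=|\mathcal M_r|$, and let $\Sigma=(\sigma_{jj'})$ be the covariance matrix of $\mathbf x_{\mathcal M_r}$.

If $\hat\Sigma$ is thresholded, take $t=C_0(\log p/n)^{1/2}$ with $C_0$ sufficiently large, fix $0\le q<1$, and put $s=\max_j\sum_{j'}|\sigma_{jj'}|^q$, with $0^0=0$. If $\hat\Sigma=S$, put $q=0$ and $s=p$.

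**Condition 3 (tails).** We have $\mathbb E\exp(x_j^2/C)\le2$ for $j\in\mathcal M_r$, with $p\to\infty$ and $\log p=o(n)$.

**Condition 4 (loadings).** With probability tending to one, there are $d$ clusters, and each $\theta_l$ is the zero-padded leading unit eigenvector of $\Sigma$ restricted to $B_l$, with eigengap at least $\gamma>0$. Moreover, $\sqrt d\,s/\gamma=O(n^{(1-q)/2-\kappa})$ for some $\kappa>0$, and

$$\delta_n:=\sqrt d\,s\gamma^{-1}(\log p/n)^{(1-q)/2}\to0.$$

Thus $\delta_n=O(\sqrt{\log p}\;n^{-\kappa})$. Non-sparse designs are allowed. For example, a fixed number of clusters of size proportional to $p$, with unit variances and a fixed positive correlation within each cluster, gives $\gamma\asymp p$ and $\kappa=1/2$, even if $p\gg n$.

**Condition 5 (moments).** We have $K(\mathbf z,\mathbf z)\le1$ everywhere and $\mathbb Ey^2\le C$.

**Condition 6 (approximation).** For some $0<\beta\le1$, there is a nonrandom $g=g_\lambda\in\mathcal F$ with $\mathcal E(g)\le C\lambda^\beta$.

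To measure sensitivity to the loadings, fix $w(\mathbf x)\ge0$ with $Pw^2\le1$. Let $\operatorname{Lip}(f)$ be the least constant for which

$$|f(\vartheta^T\mathbf x)-f(\theta^T\mathbf x)|\le\operatorname{Lip}(f)\,w(\mathbf x)\,\|\vartheta-\theta\|_F$$

for all $\mathbf x$ and all $\vartheta$ with unit columns supported on $\mathcal M_r$. One may take $w=|\mathbf x_{\mathcal M_r}|/\nu$ with $\nu^2=P|\mathbf x_{\mathcal M_r}|^2$. Then $\operatorname{Lip}(f)$ is at most the ordinary Lipschitz constant of $f$ as a function of the standardized score $\mathbf z/\nu$.

**Condition 7 (benchmark).** Either the index model $\mathbb E(y\mid\mathbf x)=f^*(\theta^T\mathbf x)$ holds, or $\operatorname{Lip}(f^*_{\hat\theta})=O_p(1)$.

**Theorem 3.2.** *Assume Conditions 3–7, and let $cn^{-a}\le\lambda\le1$ for constants $c>0$ and $0<a<1$. Write $D_n$ for the left side of (2).*

*(a) If $\sup_{f\in\mathcal F}\operatorname{Lip}(f)\le C$, or merely $\operatorname{Lip}(\hat f)+\operatorname{Lip}(g)=O_p(1)$, then*

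$$D_n\le O_p\Big(\lambda^\beta+\frac1{n\lambda}+\delta_n\Big). \tag{5}$$

*In particular, for every $m\ge1$, the bound (2) holds throughout the nonempty range*

$$n^{-\frac1{1+\beta}}\le\lambda\le n^{-\frac{2m}{(2m+d)(2\beta+1)}}. \tag{6}$$

*(b) If instead $\mathcal F=H$, $\operatorname{Lip}(f)\le C\|f\|_H$ on $H$, and $\delta_n^2=O(\lambda)$, then*

$$D_n\le O_p\Big(\lambda^\beta+\frac1{n\lambda}+\frac{\delta_n^2}\lambda\Big). \tag{7}$$

*For $\beta=1$ and $\lambda=\max(n^{-1/2},\delta_n)$, this is $O_p(n^{-1/2}+\delta_n)$, which implies (2).*

The lower endpoint of (6) gives the rate $n^{-\beta/(1+\beta)}+\delta_n$. Conditions 3 and 4 serve only to show that $\|\hat\theta-\theta\|_F=O_p(\delta_n)$. Any other rate $\delta_n\to0$ for the loadings can therefore be substituted, whatever the corresponding $\kappa$. Condition 7 can be dropped if the benchmark in $D_n$ is replaced by $R_\theta(f^*)$.

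YZI assume in their statement that $K$ is $m$ times continuously differentiable, that $\mathcal F$ is compact in $L_\infty$, and that $L_\infty\subset H$. For a fixed kernel and uniformly bounded $|\mathbf x|$ and $|y|$, these hypotheses imply all our Lipschitz requirements. Indeed, differentiability gives $|\partial_jf(\mathbf z)|\le\|f\|_H\{\partial_j\partial_j'K(\mathbf z,\mathbf z)\}^{1/2}$, where the prime refers to the second argument (Steinwart and Christmann, 2008, Corollary 4.36). Hence $\operatorname{Lip}(f)\le C\|f\|_H$. The inclusion gives $\|f\|_H\le C\|f\|_\infty$ by the closed graph theorem, so $\operatorname{Lip}$ is bounded on $\mathcal F$ and at $f^*_{\hat\theta}$.

The inclusion also puts $f^*$ in $H$ with bounded norm, so part (b) applies to the unconstrained fit with $\beta=1$. This inclusion is very restrictive, and Theorem 3.2 does not assume it.

## 4. Discussion

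Estimating the loadings makes $\hat f$ an approximate minimizer of the criterion built from the true scores. Lemma S.1 controls all approximate minimizers at once, so the dependence of $\hat\theta$ on the sample never has to be examined. With one block, the lemma is the usual Chebyshev bound and requires $\lambda\gg n^{-1/2}$. Each further block improves the failure probability by a factor of order $(n\lambda)^{-1}$, and a fixed number of blocks covers all of (6).

There are two limitations. First, we could not consult Conditions 1–10 of YZI or their proofs. Our conditions, including the meanings of $\beta$, $\kappa$ and $\mathcal M_r$, are reconstructed from the article, and we cannot certify that the original list implies each of them. Second, consider the unconstrained fit when $\beta<1$ and nothing is known about its Lipschitz constant. In this case we prove only (7). It yields (2) when $\lambda$ satisfies (6) and $\delta_n^2=O(\lambda^{1+\beta})$, but we do not claim a remainder linear in $\delta_n$ in general.

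## Supplementary Material

Inequalities involving $O_p$ are understood to hold on events whose probability tends to one.

### S.1 Comparison of Empirical and Population Norms

For $h\in H$, put

$$\|h\|_\lambda^2=\lambda\|h\|_H^2+Ph^2,\qquad Q_n(h)=\lambda\|h\|_H^2+P_nh^2.$$

Throughout Sections S.1 and S.2, $H$ carries the inner product of the equivalent norm $\|\cdot\|_\lambda$. By Condition 5, $|h(\mathbf z)|\le\|h\|_H\le\lambda^{-1/2}\|h\|_\lambda$. Hence there is $\phi(\mathbf z)\in H$ with

$$h(\mathbf z)=\langle h,\phi(\mathbf z)\rangle_\lambda,\qquad\|\phi(\mathbf z)\|_\lambda^2\le1/\lambda. \tag{8}$$

Comparisons like the next one are known, with better constants, from matrix concentration (Tropp, 2012; Hsu et al., 2014). We have not seen this proof elsewhere. Multiplying errors from independent batches is an idea from the golfing scheme of Gross (2011), and the telescoping step is a crude form of the noncommutative union bound (Sen, 2012).

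**Lemma S.1.** *Under Condition 5, for any integer $1\le k\le n$, with probability at least $1-4\lambda^{-1}\{2k/(n\lambda)\}^k$,*

$$\|h\|_\lambda^2\le8k^2Q_n(h)\quad\text{for all }h\in H.$$

*Proof.* Let $W=\phi(\mathbf z)\otimes\phi(\mathbf z)$ and $V=\mathbb EW$. Since $\langle h,Vh\rangle_\lambda=Ph^2$, we have $0\preceq V\preceq I$. By (8), $\operatorname{tr}V\le1/\lambda$ and $W^2\preceq W/\lambda$.

Take $k$ disjoint blocks of $b=\lfloor n/k\rfloor\ge n/(2k)$ observations. Let $V_j$ be the average of $W$ over block $j$, and put $A_j=I-V+V_j\succeq0$. The quadratic form of $A_j$ is $\lambda\|h\|_H^2$ plus the block average of $h^2$. Therefore

$$\sum_{j=1}^k\langle h,A_jh\rangle_\lambda\le2kQ_n(h).$$

Let $T_j=(I-A_j)_+$ be the positive part of $I-A_j$. For $\alpha\ge0$, the number $\tau=(1-\alpha)_+$ satisfies $0\le\tau\le1$, $(1-\tau)^2\le\alpha$ and $\tau^2\le(1-\alpha)^2$. Thus, with $\eta=2k/(n\lambda)$,

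$$\|T_j\|\le1,\qquad(I-T_j)^2\preceq A_j,\qquad\mathbb ET_j^2\preceq\mathbb E(V_j-V)^2\preceq b^{-1}\mathbb EW^2\preceq\eta V.$$

The last inequality gives $\mathbb E\|T_1\|_{\rm HS}^2\le\eta/\lambda$. It also gives $\mathbb E\|T_jU\|_{\rm HS}^2\le\eta\|U\|_{\rm HS}^2$ for every fixed Hilbert–Schmidt operator $U$. The blocks are independent, so $T=T_k\cdots T_1$ satisfies $\mathbb E\|T\|_{\rm HS}^2\le\eta^k/\lambda$. By Markov's inequality, $\|T\|\le1/2$ with the stated probability.

On that event, the identity $I-T=\sum_jT_k\cdots T_{j+1}(I-T_j)$ gives, for every $h$,

$$\tfrac12\|h\|_\lambda\le\|(I-T)h\|_\lambda\le\sum_j\|(I-T_j)h\|_\lambda\le\sum_j\langle h,A_jh\rangle_\lambda^{1/2}\le\{2k^2Q_n(h)\}^{1/2}.\qquad\square$$

### S.2 Approximate Minimizers

The next step is the standard basic inequality for least squares (van de Geer, 2000).

**Lemma S.2.** *Assume Condition 5 and $cn^{-a}\le\lambda\le1$ with $0<a<1$. Let $g\in H$ be nonrandom. If random $f\in H$ and $\omega\ge0$ satisfy $J_\theta(f)\le J_\theta(g)+\omega$, then*

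$$\mathcal E(f)\le O_p(1)\{\mathcal E(g)+(n\lambda)^{-1}+\omega\}.$$

*Proof.* Put $h=f-g$, $\xi=P_n\{\varepsilon\phi(\mathbf z)\}$, and $\mathcal E_n(f)=\lambda\|f\|_H^2+P_n(f-f^*)^2$. Expanding the squares in the hypothesis gives

$$\mathcal E_n(f)\le\mathcal E_n(g)+2\langle\xi,h\rangle_\lambda+\omega.$$

Fix an integer $k>a/(1-a)$. The failure probability in Lemma S.1 is then $O(n^{a-k(1-a)})=o(1)$. On the event of that lemma,

$$\frac{\|h\|_\lambda^2}{8k^2}\le Q_n(h)\le2\mathcal E_n(f)+2\mathcal E_n(g)\le4\mathcal E_n(g)+4\|\xi\|_\lambda\|h\|_\lambda+2\omega.$$

Solving this quadratic inequality yields $\|h\|_\lambda^2\le C\{\mathcal E_n(g)+\|\xi\|_\lambda^2+\omega\}$.

Now $\mathbb E\mathcal E_n(g)=\mathcal E(g)$. Since $\mathbb E(\varepsilon\mid\mathbf z)=0$, the vector $\xi$ is an average of independent centered vectors, and (8) gives $\mathbb E\|\xi\|_\lambda^2\le\mathbb Ey^2/(n\lambda)$. The result follows from Markov's inequality and $\mathcal E(f)\le2\mathcal E(g)+2\|h\|_\lambda^2$. $\square$

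### S.3 The Estimated Loadings

This step combines the row-sum argument of Bickel and Levina (2008) with the variational proof of an eigenvector bound of Davis–Kahan type (see Vu and Lei, 2013).

**Lemma S.3.** *Under Conditions 3 and 4, $\|\hat\theta-\theta\|_F=O_p(\delta_n)$.*

*Proof.* We use the scalar Bernstein inequality (Vershynin, 2018, Section 2.8). If $\mathbb E\exp(|\zeta|/C)\le2$, then $\mathbb P\{|(P_n-P)\zeta|>r\}\le2e^{-cnr^2}$ for $0<r\le1$, where $c>0$ depends only on $C$.

Apply this to the at most $p+p^2$ variables $x_j$ and $x_jx_{j'}$ with indices in $\mathcal M_r$. For $t=C_0(\log p/n)^{1/2}$ and $C_0$ large, it gives $\max_{j,j'}|S_{jj'}-\sigma_{jj'}|\le t/2$ with probability tending to one. We work on this event and on that of Condition 4.

An entry that survives thresholding has error at most $t/2\le|\sigma_{jj'}|$. An entry set to zero has error $|\sigma_{jj'}|\le3t/2$. In either case the error is at most

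$$\tfrac32\min(|\sigma_{jj'}|,t)\le\tfrac32|\sigma_{jj'}|^qt^{1-q}.$$

The norm of a symmetric matrix is at most its largest absolute row sum. Hence $G=\hat\Sigma-\Sigma$, restricted to $\mathcal M_r$, has $\|G\|\le\frac32st^{1-q}$. The same bound holds for $\hat\Sigma=S$, where $s=p$ and $q=0$.

Let $u=\theta_l$, $v=\hat\theta_l$ and $\rho=u^Tv\in[0,1]$. The eigengap and the inequality $v^T\hat\Sigma v\ge u^T\hat\Sigma u$ give

$$\tfrac\gamma2|v-u|^2\le\gamma(1-\rho^2)\le u^T\Sigma u-v^T\Sigma v\le(v-u)^TG(v+u)\le2\|G\|\,|v-u|.$$

Thus $|v-u|\le6st^{1-q}/\gamma$. Summing the squares over the $d$ columns completes the proof. $\square$

### S.4 Proof of Theorem 3.1

We follow the argument for kernel mean embeddings in Gretton et al. (2012). Since $u_j$ and $v$ have norm at most one,

$$\|\hat\Gamma_j-\Gamma_j\|_{\rm HS}\le U_j:=\|(P_n-P)(u_j\otimes v)\|_{\rm HS}+\|(P_n-P)u_j\|+\|(P_n-P)v\|.$$

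Each term has second moment at most $1/n$, so $\mathbb EU_j\le3n^{-1/2}$. Changing one observation changes $U_j$ by at most $6/n$.

McDiarmid's (1989) inequality states that a function of $n$ independent variables, with coordinatewise changes at most $L$, exceeds its mean by $r$ or more with probability at most $\exp\{-2r^2/(nL^2)\}$. Therefore

$$\mathbb P(U_j\ge3n^{-1/2}+r)\le e^{-nr^2/18}.$$

If $c_1n^{-\kappa_0}\ge6n^{-1/2}$, take $r=c_1n^{-\kappa_0}/2$ and sum over $j$ to obtain (3). Otherwise the right side of (3) exceeds $2e^{-1/2}>1$, and there is nothing to prove.

Taking $c_1=c_0/4$ shows that all the errors are below $r_n/2$ with probability tending to one. This gives (4). $\square$

### S.5 Proof of Theorem 3.2

Put $e_n=\|\hat\theta-\theta\|_F(1+P_nw^2)^{1/2}$, which is $O_p(\delta_n)$ by Lemma S.3. The triangle inequalities in $\mathbb R^{n+1}$ and $L_2(P)$ give

$$|J_{\hat\theta}(f)^{1/2}-J_\theta(f)^{1/2}|\le e_n\operatorname{Lip}(f),\qquad|R_{\hat\theta}(f)^{1/2}-R_\theta(f)^{1/2}|\le e_n\operatorname{Lip}(f). \tag{9}$$

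Let $\Delta=e_n\{\operatorname{Lip}(\hat f)+\operatorname{Lip}(g)\}$. In case (a), $\Delta=O_p(\delta_n)$. In case (b), $\lambda\|\hat f\|_H^2\le J_{\hat\theta}(0)=P_ny^2$ and $\lambda\|g\|_H^2\le C$, so $\Delta=O_p(\delta_n/\sqrt\lambda)$. In both cases $\Delta=O_p(1)$.

*The fit at the true loadings.* Since $J_{\hat\theta}(\hat f)\le J_{\hat\theta}(g)$, (9) yields

$$J_\theta(\hat f)^{1/2}\le J_\theta(g)^{1/2}+\Delta.$$

Also $\mathbb EJ_\theta(g)=\mathcal E(g)+\mathbb E\varepsilon^2\le C$. Hence Lemma S.2 applies with $\omega=2\Delta J_\theta(g)^{1/2}+\Delta^2=O_p(1)\Delta$, and gives

$$\mathcal E(\hat f)\le O_p(1)\{\lambda^\beta+(n\lambda)^{-1}+\Delta\}. \tag{10}$$

*Return to the estimated loadings.* By (10), $R_\theta(\hat f)=O_p(1)$. Thus (9) gives $R_{\hat\theta}(\hat f)\le R_\theta(\hat f)+O_p(1)\Delta$.

Under the first alternative of Condition 7, $f^*(\theta^T\mathbf x)$ is the best predictor based on $\mathbf x$, so $R_{\hat\theta}(f^*_{\hat\theta})\ge R_\theta(f^*)$. Under the second, (9) and the minimality of $f^*$ give

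$$R_{\hat\theta}(f^*_{\hat\theta})^{1/2}\ge R_\theta(f^*)^{1/2}-O_p(\delta_n).$$

Since $R_\theta(f^*)\le C$, either alternative implies $R_{\hat\theta}(f^*_{\hat\theta})\ge R_\theta(f^*)-O_p(\delta_n)$. Consequently,

$$D_n\le\mathcal E(\hat f)+O_p(1)(\Delta+\delta_n). \tag{11}$$

*Part (a).* Insert $\Delta=O_p(\delta_n)$ in (10) and (11) to obtain (5). The range (6) is nonempty because $2m/(2m+d)<1$ and $2\beta+1>\beta+1$. In that range,

$$(n\lambda)^{-1}\le\lambda^\beta\le n^{-\frac{2m\beta}{(2m+d)(2\beta+1)}}.$$

Together with $\delta_n=O(\sqrt{\log p}\;n^{-\kappa})$, this proves (2).

*Part (b).* Since $\lambda\|f\|_H^2\le\mathcal E(f)$, we have

$$\Delta\le O_p(\delta_n/\sqrt\lambda)\{\mathcal E(\hat f)^{1/2}+\lambda^{\beta/2}\}.$$

Substitute this in (10) and solve the quadratic inequality for $\mathcal E(\hat f)^{1/2}$. It follows that $\mathcal E(\hat f)$, and then $\Delta$, are $O_p\{\lambda^\beta+(n\lambda)^{-1}+\delta_n^2/\lambda\}$. As $2\delta_n\le\lambda+\delta_n^2/\lambda$ and $\lambda\le\lambda^\beta$, (11) proves (7).

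For $\beta=1$ and $\lambda=\max(n^{-1/2},\delta_n)$, each term in (7) is at most $\lambda$. This implies (2), whose first term decays more slowly than $n^{-1/2}$. $\square$
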